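# On the Quasiconvex 1-Center Problem: $d^{O(1)}(n+\log(1/\varepsilon))$ Deterministic First-Order Oracle Calls Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the 1-center problem in $\mathbb{R}^d$ with $n$ arbitrary quasiconvex transportation costs. An oracle call returns the value of one cost at one point, together with a halfspace on which that cost is no smaller. Only oracle calls are counted. Cutting plane methods pay for the product of $n$ and the number of digits of accuracy. We show that the sum suffices, without randomization. In the continuous case, $d^{O(1)}(n+\log(1/\varepsilon))$ calls yield a location that is beaten by at most an $\varepsilon$ fraction of the feasible convex body. For bounded convex costs the same bound gives relative error $\varepsilon$. In fixed dimension these bounds are optimal, and for convex costs function values alone suffice. In the discrete case, with $m$ candidate sites of Helly number $\kappa$ in fixed dimension, an exact optimum is found with $\kappa^{O(1)}(n+\log m)$ calls, and $\Omega(\kappa n+\log m)$ calls are necessary for deterministic algorithms. For the integer points of a convex body in fixed dimension, the complexity is therefore $\Theta(n+\log m)$.

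**Keywords** Center location · Quasiconvex programming · Oracle complexity · Derandomization · Centerpoints

## 1 Introduction

The 1-center problem asks for a location $x$ of a server that minimizes the largest of $n$ transportation costs,
$$F(x)=\max_{i=1,\dots,n} f_i(x). \tag{1}$$
Megiddo [23] solved the planar Euclidean case in linear time, and Dyer [11] extended this to a class of convex programs. Puerto, Rodríguez-Chía and Tamir [26] unified many further models through piecewise quadratic costs. They also introduced an extended parametric model, in which each customer is described by a nested family of convex sets, and they considered both continuous and discrete sets of locations. These works ask, for successively larger classes of costs, whether a constant amount of work per customer is enough.

Their algorithms rely on the algebraic form of the costs. The randomized LP-type algorithms [1, 9, 22] apply to all quasiconvex costs (see [12]), provided that subproblems with a few customers can be solved exactly. Their derandomization by Chazelle and Matoušek [8] also needs a range space of bounded VC-dimension. Without that assumption, Chan [6] solved planar convex programs deterministically with $O(n\log n)$ exact primitive operations.

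For many natural costs no exact subproblem solver is available. Consider the stochastic model $f_i(x)=w_iE\|x-Y_i\|$, with random demand points $Y_i$. It is piecewise quadratic for the rectilinear norm and uniform distributions on rectangles [14, 26]. For general norms and distributions one can do little more than evaluate the costs and their subgradients. The same holds for the general nonlinear models of Frenk, Gromicho and Zhang [16].

The standard approach to such models is to apply a cutting plane method to $F$ [16, 24], or its centerpoint version when the locations are discrete [3]. Every iteration evaluates all $n$ costs, so in fixed dimension the total is of order $n\log(1/\varepsilon)$. We know of no better deterministic bound in the literature for general convex costs in this setting. An additive bound is known for a related one-dimensional problem: the largest of $n$ numbers from a universe of size $m$ can be found with $\Theta(n+\log m)$ threshold tests [17].

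We prove an additive bound for arbitrary quasiconvex costs in every dimension. Thus, in fixed dimension, a constant number of evaluations per customer, on average, already yields $n$ digits of accuracy. In the continuous problem the dependence on $d$ is polynomial. Some dependence on $d$ is unavoidable, since in high dimension $\Omega(n\varepsilon^{-2/3})$ calls are needed even for Lipschitz convex costs [5]. Table 1 lists the results. All bounds count oracle calls, and we make no claim about the arithmetic performed between calls.

**Table 1** Deterministic oracle complexity. Here $C_d$ depends only on $d$, and $\varepsilon<1/2$.

| Problem | Cutting planes on $F$ | This paper | Lower bound |
|---|---|---|---|
| Continuous, quasiconvex, volume fraction $\varepsilon$ | $O(n\log\frac1\varepsilon)$ | $d^{O(1)}(n+\log\frac1\varepsilon)$ | $\Omega(n+\log\frac1\varepsilon)$ |
| Continuous, bounded convex, relative error $\varepsilon$ | $O(nd\log\frac1\varepsilon)$ | $d^{O(1)}(n+\log\frac1\varepsilon)$ | $\Omega(n+\log\frac1\varepsilon)$ on a cube |
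| $m$ sites with Helly number $\kappa$ | $O(n\kappa\log m)$ | $\kappa^{C_d}(n+\log m)$ | $\Omega(\kappa n+\log m)$ |
| The $m$ integer points of a convex body, $d$ fixed | $O(n\log m)$ | $O(n+\log m)$ | $\Omega(n+\log m)$ |

Several ingredients are known. Reweighting the customers is Clarkson's idea [9]. Discounting locations instead of discarding them is the weighted majority rule [21]. The use of expanders to put one point into many convex hulls is due to Fox et al. [15]. We obtain a polynomial degree for this step from radial isotropic position [2, 13], which has recently been applied to centerpoints and Tverberg partitions [29].

Reweighting by itself takes about $\log n$ passes over the customers. To avoid this factor, we examine each customer in only a few rounds of a long window, and check afterwards whether those rounds were representative. To avoid solving subproblems, we let all rounds share a single cutting plane process. Only a fraction of the rounds then reach a good value, and the check is designed to tolerate this.

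Section 2 describes the model. Sections 3 and 4 treat the continuous and the discrete problem, and Sect. 5 gives the lower bounds. Applications appear in Sect. 6 and open questions in Sect. 7. The Appendix collects the tools from the literature.

## 2 The Model

The set $X\subset\mathbb{R}^d$ of admissible locations is known to the algorithm. In the *continuous problem*, $X$ is a compact convex set with nonempty interior, and $\mu$ is the volume, normalized so that $\mu(X)=1$. In the *discrete problem*, $X$ consists of $m\ge2$ sites, and $\mu$ is the uniform distribution on them.

The costs $f_i:\operatorname{conv}X\to\mathbb{R}\cup\{\pm\infty\}$ are quasiconvex, that is, all sets $\{f_i\le z\}$ are convex. This includes the extended parametric model of [26]: a nested family of convex sets $R_i(z)$ defines the cost $f_i(x)=\inf\{z:x\in R_i(z)\}$.

A *call* $(i,x)$ returns $f_i(x)$ and a *cut*. This is a halfspace $H$ with $x$ on its boundary such that
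$$f_i(y)\ge f_i(x)\qquad\text{for all } y\in H\cap\operatorname{conv}X. \tag{2}$$
In the continuous problem $H$ is open, and by the separation theorem it exists for every quasiconvex cost. In the discrete problem we assume that a closed $H$ is returned. One exists, for example, whenever $f_i$ is quasiconvex and continuous on $\mathbb{R}^d$. For a convex cost, any subgradient provides a cut.

A point $x\in X$ is *$\varepsilon$-optimal* if
$$\mu\{y\in X:F(y)<F(x)\}\le\varepsilon .$$
In the discrete problem, a $1/(2m)$-optimal point is an exact optimum.

### 2.1 Centerpoints and Parameters

In the continuous problem let $\kappa=d+1$. In the discrete problem let $\kappa\ge2$ be the largest number of vertices of a polytope $P$ whose vertex set is exactly $P\cap X$. By Hoffman's theorem [20], this is the Helly number of $X$: if every $\kappa$ or fewer members of a finite family of convex sets share a point of $X$, then all members do.

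Every nonzero finite Borel measure $\nu$ on $X$ has a *centerpoint*. This is a point $x\in X$ such that every closed halfspace containing $x$ has measure at least $\nu(X)/\kappa$. In the continuous case this is Rado's theorem [27]. In the discrete case, apply Hoffman's theorem to the sets $\operatorname{conv}Y$ with $Y\subseteq X$ and $\nu(Y)>(1-1/\kappa)\nu(X)$. A centerpoint of a finite sequence means a centerpoint of its counting measure.

We fix the parameters
$$\alpha=\frac1{4\kappa},\qquad \beta=\frac1{4\kappa^2},\qquad g=64\kappa^2,\qquad \delta=\frac1{20g}.$$
Let $D$ be the sample size in Theorem A.1 for VC-dimension $d+2$, density $\beta/2$ and failure probability $\delta$. Set $\eta=\delta/D$. Both $D$ and $1/\eta$ are polynomially bounded in $d$ and $\kappa$.

## 3 Solving the Continuous Problem

The algorithm consists of rounds, and each round consists of probes. We describe probes, then rounds, and then the schedule that assigns customers to rounds. The convexity of $X$ is used only in Lemma 3.2, so the rest of this section also applies to the discrete problem.

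### 3.1 Probes

The algorithm maintains one measure $\nu$ throughout its run, starting with $\nu=\mu$. A *probe* takes a nonempty set $B$ of customers and a *rate* $\omega\in(0,1]$. It chooses a centerpoint $p$ of $\nu$ and makes the calls $(i,p)$ for $i\in B$. Its *value* is $z=\max_{i\in B}f_i(p)$. Let $H$ be the cut of a customer attaining this maximum. Then
$$f_i(p)\le z\ \ (i\in B),\qquad F\ge z\ \text{ on } H\cap X,\qquad \nu(H)\ge\nu(X)/\kappa. \tag{3}$$
Finally, the probe multiplies $\nu$ by $2^{-\omega}$ on $H$. In the continuous problem $\nu$ always vanishes on hyperplanes, so the last inequality in (3) holds although $H$ is open.

**Lemma 3.1** *Consider all probes made so far, and let $\Sigma$ be their total rate. For $y\in X$, let $c(y)$ be the total rate of the probes whose value is at most $F(y)$. Then*
$$\mu\{y:c(y)<\Sigma/(2\kappa)\}\le e^{-\Sigma/(7\kappa)}.$$

*Proof* We have $1-2^{-\omega}\ge\omega/2$ on $[0,1]$. By (3), a probe of rate $\omega$ therefore multiplies $\nu(X)$ by at most $1-\omega/(2\kappa)$. Hence $\nu(X)\le e^{-\Sigma/(2\kappa)}$ at the end.

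A probe whose cut contains $y$ has value at most $F(y)$. So the density of $\nu$ with respect to $\mu$ at $y$ is at least $2^{-c(y)}$. The set in question thus has $\mu$-measure at most $(2/e)^{\Sigma/(2\kappa)}\le e^{-\Sigma/(7\kappa)}$. □

### 3.2 Rounds

A round combines many probes into one location that serves almost all of the customers involved.

**Lemma 3.2** *In the continuous problem there is a $\Delta=(d\kappa)^{O(1)}$ such that, for every square $N$, some $\Delta$-regular multigraph on $N$ vertices has the following property. For every set $U$ of at least $\alpha N$ vertices and all points $p_v\in X$, $v\in U$, there is a $q\in X$ such that*
$$q\in\operatorname{conv}\{p_v: v\in U,\ v\text{ adjacent to }u\} \tag{4}$$
*holds for all but at most $\eta N/4$ vertices $u$.*

*Proof* Let $\tau=\alpha/(d+1)$, and take the graph of Theorem A.3 with $\lambda^2=\eta\tau^2/32$.

Apply Theorem A.4 to the vectors $\hat p_v=(p_v,1)\in\mathbb{R}^{d+1}$, $v\in U$. We obtain a subspace $V$ of dimension $r$, the set $U'=\{v\in U:\hat p_v\in V\}$, and an invertible linear map $J$ of $V$. The unit vectors $a_v=J\hat p_v/\|J\hat p_v\|$ satisfy
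$$S:=\frac1N\sum_{v\in U'}a_va_v^T=\frac{|U'|}{rN}I_V,\qquad \frac{|U'|}{rN}\ge\tau .$$
Let $b=\frac1N\sum_{v\in U'}a_v$. The vector $J^{-1}b$ is a positive combination of the $\hat p_v$, $v\in U'$. It is therefore a positive multiple of $(q,1)$ for some $q\in X$.

Define $\phi(v)=(a_v,a_va_v^T)$ for $v\in U'$, and $\phi(v)=0$ otherwise. With the Frobenius norm on matrices, $\|\phi(v)\|^2\le2$, and the mean of $\phi$ is $(b,S)$. Let $(b_u,S_u)$ be the mean of $\phi$ over the neighbors of $u$. By Theorem A.3, all but at most $8\lambda^2N/\tau^2=\eta N/4$ vertices $u$ satisfy
$$\|(b_u,S_u)-(b,S)\|<\tau/2 .$$

Fix such a $u$. Suppose that $b$ is not a nonnegative combination of the vectors $a_v$ with $v\in U'$ adjacent to $u$. By Farkas' lemma there is a unit vector $\theta\in V$ with $\theta\cdot b<0$ and $\theta\cdot a_v\ge0$ for all these $v$. As $\theta\cdot a_v\le1$, we have $\theta\cdot a_v\ge(\theta\cdot a_v)^2$. Averaging over the neighbors gives
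$$\tau/2>\theta\cdot b_u\ge\theta^TS_u\theta>\tau/2,$$
a contradiction. Hence $(q,1)$ is a nonnegative combination of the corresponding vectors $\hat p_v$, which is (4). □

Let $M$ be a positive integer, to be chosen below. A *round* receives a list $Q$ of customers, possibly empty and possibly with repetitions. It proceeds as follows.

1. Choose a square $N$ with $|Q|+M\le N\le4(|Q|+M)$, and take the graph of Lemma 3.2. Label $|Q|$ of its vertices with the entries of $Q$, and the others with customer 1.
2. For each vertex $v$, probe the set of labels of its neighbors at rate $M/N$. Let $p_v$ and $z_v$ be the point and the value of this probe.
3. Let $U$ consist of $\lceil\alpha N\rceil$ vertices with the smallest values, and let $\zeta=\max_{v\in U}z_v$.
4. Return $\zeta$ and the point $q$ of Lemma 3.2. An entry of $Q$ is *confirmed* if its vertex $u$ satisfies (4).

If $u$ has label $i$, then $f_i(p_v)\le z_v\le\zeta$ for each of its neighbors $v\in U$. By quasiconvexity, (4) implies $f_i(q)\le\zeta$. Moreover, fewer than $\alpha N$ probes have value below $\zeta$. This proves the next lemma.

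**Lemma 3.3** *A round makes at most $4\Delta(|Q|+M)$ calls. All but at most $\eta(|Q|+M)$ entries of $Q$ are confirmed, and a confirmed entry $i$ satisfies $f_i(q)\le\zeta$. The probes of the round have total rate $M$, and those with value below $\zeta$ have total rate less than $\alpha M$.*

### 3.3 The Schedule

Repeating a customer does not change $F$. We may therefore assume that
$$n\ge\ln(1/\varepsilon)\quad\text{and}\quad n\ge4A, \tag{5}$$
where $A\ge1$ is the polynomial in $d$ and $\kappa$ given by Lemma 3.4 below. That lemma uses only $n\ge4$.

Let $L_0$ be the least power of two with $L_0\ge\log_2n$, and set
$$T=144\kappa^2L_0,\qquad M=\lceil7\kappa n/T\rceil,\qquad
L=\begin{cases}L_0,&\text{if }L_0^{D+2}\le n,\\ 1,&\text{otherwise.}\end{cases}$$
In the second case $2^{L_0/2}<n<L_0^{D+2}$, so $L_0=O(D\log D)$. In both cases $T/L$ and $MT/n$ are polynomially bounded in $d$ and $\kappa$.

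The algorithm runs $T$ rounds. Round $t$ receives a list $Q_t$ and returns $(q_t,\zeta_t)$. A *range* is a set of rounds of the form
$$\{t:q_t\in H,\ \zeta_t\le z\},$$
where $H$ is a closed halfspace and $z\in\mathbb{R}\cup\{\pm\infty\}$.

The ranges have VC-dimension at most $d+2$. Indeed, take a round with the largest $\zeta_t$ in a shattered set. For a range containing this round, the condition $\zeta_t\le z$ holds on the whole set. So the other rounds are shattered by halfspaces, and there are at most $d+1$ of them.

For an interval $I$ of rounds, call a tuple $\sigma\in I^D$ *representative* if it meets every range that contains at least $\beta|I|/2$ rounds of $I$. This can be decided without calls once $I$ has ended. By Theorem A.1, whatever the rounds return, at most a $\delta$ fraction of the tuples in $I^D$ are not representative. If $|I|=1$, the only tuple is representative.

Each customer has an integer counter $k\ge0$, initially zero. The counter determines a *weight* and a *length*,
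$$w(k)=2^{\lfloor k/g\rfloor},\qquad \ell(k)=\max\{1,L/w(k)\}.$$
For $t=1,\dots,T$ we do the following.

1. Each customer without an open window opens a *window* $I=\{t,\dots,t+\ell(k)-1\}$ of weight $w(k)$. If $I$ would extend past $T$, the customer opens no window and takes no further part.
2. The windows opened in this round with a common weight form a *cohort*, and they have the same interval $I$. Assign to them the tuples of $I^D$ in cyclic order.
3. For each open window whose tuple contains $t$, put into $Q_t$ as many copies of its customer as the weight of the window. Run the round. A customer is *confirmed in round $t$* if at least one of its copies is confirmed.
4. Close the windows that end at $t$. A window *succeeds* if its tuple is representative and its customer was confirmed in every round of the tuple. The counter then becomes $\max\{k-1,0\}$. Otherwise the window *fails*, and the counter becomes $k+g$.

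Let $W$ be the total weight of all windows of all customers. Then
$$\sum_{t=1}^T|Q_t|\le DW. \tag{6}$$
We use two potential functions. The first bounds the work, and the second bounds the time that any one customer spends in failed windows.

**Lemma 3.4** *We have $W\le An$, where $A=(d\kappa)^{O(1)}$ does not depend on $n$.*

*Proof* Write $W=W_s+W_f$ for the weights of the successful and the failed windows.

Suppose that a window of weight $w$ fails for lack of a confirmation. Then it accounts for $w$ unconfirmed entries in some round. By Lemma 3.3 and (6), such windows have total weight at most $\eta(DW+MT)=\delta W+\eta MT$.

Next consider the windows whose tuples are not representative. There are none if $L=1$, so let $L=L_0$. They form at most a $\delta$ fraction of each complete cycle through $I^D$ in a cohort. This holds although the rounds depend on the assigned tuples, because a complete cycle uses every tuple once.

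The incomplete cycle of a cohort has at most $L^D$ windows. It matters only when $|I|>1$, and then its weight is a power of two below $L$. These powers sum to less than $L$. So the incomplete cycles contribute weight at most $TL^{D+1}\le144\kappa^2n$. Altogether,
$$W_f\le2\delta W+\eta MT+144\kappa^2n. \tag{7}$$

Give a customer with counter $k$ the potential $\Phi(k)=\sum_{j=0}^{k-1}w(j)$, which is nonnegative and initially zero. A failure raises it by at most $2g\,w(k)$. A success with $k\ge1$ lowers it by $w(k-1)\ge w(k)/2$. The windows with $k=0$ have weight 1 and length $L$, so each customer has at most $T/L$ of them. Hence
$$W_s\le nT/L+4gW_f .$$
It follows that $W\le nT/L+5gW_f$. Substituting (7), and using $10g\delta=1/2$ and $10g\eta\le1$, we obtain
$$W\le2nT/L+MT+1440\,g\kappa^2n.$$
Each term is at most $n$ times a polynomial in $d$ and $\kappa$. □

**Lemma 3.5** *For every customer, fewer than $\beta T/2$ rounds lie outside its successful windows.*

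*Proof* Fix a customer, and let $T_f$ be the total length of its failed windows. Use the potential $\Psi(k)=\sum_{j=0}^{k-1}\ell(j)$. A failure raises it by at least $g\,\ell(k)/2$, and a success lowers it by at most $2\ell(k)$. The successful windows have total length at most $T$. If $k^*$ is the final counter, then
$$\tfrac g2\,T_f\le\Psi(k^*)+2T .$$

The weight $w(k^*)$ is at most twice that of the customer's last window. By Lemma 3.4 and (5), $w(k^*)\le2W\le n^2/2$. Thus $\lfloor k^*/g\rfloor+1\le2L_0$, and
$$\Psi(k^*)\le g\sum_{j=0}^{\lfloor k^*/g\rfloor}\bigl(1+L2^{-j}\bigr)\le4gL_0 .$$
Hence $T_f\le8L_0+4T/g=17L_0$. Fewer than $L\le L_0$ rounds follow the last window. The total is less than $18L_0=\beta T/2$. □

### 3.4 Locating the Center

Select the $\alpha T=36\kappa L_0$ rounds with the smallest values $\zeta_t$, and let $\zeta^*$ be the largest of these values. The algorithm outputs a centerpoint $x^*$ of the points $q_t$ of the selected rounds.

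We first show that $F(x^*)\le\zeta^*$. Fix a customer $i$, and let
$$P_i=\{q_t: i\text{ is confirmed in round }t,\ \zeta_t\le\zeta^*\}.$$
By Lemma 3.3 and quasiconvexity, $f_i\le\zeta^*$ on $\operatorname{conv}P_i$. Suppose that $x^*\notin\operatorname{conv}P_i$. Then some closed halfspace $H$ contains $x^*$ and misses $P_i$. Since $x^*$ is a centerpoint, the range
$$R=\{t:q_t\in H,\ \zeta_t\le\zeta^*\}$$
contains at least $\alpha T/\kappa=\beta T$ rounds.

Customer $i$ is confirmed in no round of $R$. So the tuple of each of its successful windows $I$ misses $R$. That tuple is representative, and therefore $|R\cap I|<\beta|I|/2$. Summing over these windows and using Lemma 3.5 gives $|R|<\beta T$, a contradiction. Hence $f_i(x^*)\le\zeta^*$ for every $i$.

We next show that few locations have a value below $\zeta^*$. Let $F(y)<\zeta^*$, and consider $c(y)$ from Lemma 3.1, with $\Sigma=MT$. Fewer than $\alpha T$ rounds have $\zeta_t<\zeta^*$, and each contributes at most $M$ to $c(y)$. By Lemma 3.3, every other round contributes less than $\alpha M$. So $c(y)<2\alpha MT=\Sigma/(2\kappa)$. Lemma 3.1 and (5) now give
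$$\mu\{F<F(x^*)\}\le\mu\{F<\zeta^*\}\le e^{-MT/(7\kappa)}\le e^{-n}\le\varepsilon .$$

By Lemma 3.3 and (6), the number of calls is at most $4\Delta(DW+MT)$. In terms of the number of customers before the repetitions made for (5), this is
$$\Delta\,(d\kappa)^{O(1)}\bigl(n+\log(1/\varepsilon)\bigr). \tag{8}$$
With $\kappa=d+1$ we have proved our main result.

**Theorem 3.1** *For all $d,n\ge1$ and $0<\varepsilon<1$, an $\varepsilon$-optimal solution of the continuous quasiconvex 1-center problem can be found deterministically with $O\bigl(d^{C}(n+\log(1/\varepsilon))\bigr)$ oracle calls, where $C$ is an absolute constant.*

## 4 Solving the Discrete Problem

The points of the probes and the output $x^*$ are centerpoints, so they are sites. The point $q$ constructed in Lemma 3.2 need not be a site. We replace it by a centerpoint, at the price of a larger degree. The argument follows the approach of [15].

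**Lemma 4.1** *In the discrete problem, the conclusion of Lemma 3.2 holds with $\Delta\le\kappa^{C'_d}$, where $C'_d$ depends only on $d$.*

*Proof* Let $K=O_d(\beta^{-d})$ be the bound on the number of cells in Theorem A.2 for $s=2/\beta$. Take the graph of Theorem A.3 with $\lambda^2=\eta\beta/(8K)$. Since $\kappa\ge2$, its degree is as claimed.

Let $q\in X$ be a centerpoint of $(p_v)_{v\in U}$. Let $E$ be the set of vertices for which (4) fails, and assume that $E$ is nonempty. For $u\in E$, choose a closed halfspace $H_u$ that contains $q$ and contains no $p_v$ with $v\in U$ adjacent to $u$. The separation can be made strict. We may thus assume that the boundaries of these halfspaces are distinct and contain none of the points $p_v$.

Each $H_u$ contains $p_v$ for at least $|U|/\kappa\ge\beta N$ vertices $v\in U$. So at least $\beta N|E|$ pairs $(u,v)\in E\times U$ satisfy $p_v\in H_u$.

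Apply Theorem A.2 to the boundaries, and assign each $v\in U$ to a cell containing $p_v$. For at most $\beta N|E|/2$ pairs, the boundary of $H_u$ meets the interior of the cell of $v$. For each remaining pair with $p_v\in H_u$, the whole cell of $v$ lies in $H_u$. Some cell accounts for at least $\beta N|E|/(2K)$ of these pairs.

Let $U_1$ be the set of $u\in E$ for which $H_u$ contains this cell, and let $U_2$ be the set of vertices assigned to the cell. No edge joins $U_1$ to $U_2$. By Theorem A.3,
$$\frac{\beta N|E|}{2K}\le|U_1||U_2|\le\lambda^2N^2,$$
and hence $|E|\le\eta N/4$. □

We now run the algorithm of Sect. 3 with this lemma and $\varepsilon=1/(2m)$. The bound (8) gives the following theorem.

**Theorem 4.1** *The discrete quasiconvex 1-center problem on $m$ sites in $\mathbb{R}^d$ with Helly number $\kappa$ can be solved exactly and deterministically with at most $\kappa^{C_d}(n+\log m)$ oracle calls, where $C_d$ depends only on $d$. All calls are made at sites.*

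If $X$ is the set of integer points of a convex body, then $\kappa\le2^d$ [10]. Indeed, among more than $2^d$ vertices two are congruent modulo 2, and their midpoint is another site.

**Proposition 4.1** *For fixed $d$, if the sites are the $m$ integer points of a convex body, the discrete problem can be solved exactly and deterministically with $O(n+\log m)$ oracle calls.*

## 5 Lower Bounds

The next bounds show that Theorem 3.1 and Proposition 4.1 are optimal in fixed dimension. They also show that the factor multiplying $n$ in Theorem 4.1 must grow at least linearly with $\kappa$. Calls are allowed anywhere in $\operatorname{conv}X$.

**Proposition 5.1** *For every $X$, a deterministic algorithm needs in the worst case*

1. *at least $\max\{n,\ \log_2(1/\varepsilon)-1\}$ calls to find an $\varepsilon$-optimal point in the continuous problem, if $\varepsilon<1/2$;*
2. *at least $\max\{(\kappa-1)n,\ \log_2(m+1)-1\}$ calls to solve the discrete problem.*

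*Proof* In the continuous problem, answer every call as if the cost were identically zero. If some customer is never called, give it the cost $C_0+x_1$ or $C_0-x_1$, with $C_0$ large. For one of these choices, at least half of $X$ is better than the output. So $n$ calls are needed.

For the logarithmic bounds, let $\pi$ be a nonzero linear function, chosen injective on $X$ in the discrete problem. The adversary builds open intervals $\mathbb{R}=I_0\supset I_1\supset\cdots$. All customers have the cost $f(x)=-\max\{j:\pi(x)\in I_j\}$.

Suppose that a call has $\pi(x)$ in the current interval $I_j$. The adversary lets $I_{j+1}$ be the component of $I_j\setminus\{\pi(x)\}$ whose preimage has larger measure. It returns $-j$ and the cut pointing away from $I_{j+1}$. Other calls are answered from the intervals already chosen. The output is treated as one more call, so all locations in the final interval are better than the output. After $s$ calls, these locations have measure at least $2^{-s-1}$ in the continuous problem. In the discrete problem there are at least $(m+1)2^{-s-1}-1$ of them. Both logarithmic bounds follow.

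Finally, let $P$ be a polytope with vertex set $Y=P\cap X$, where $|Y|=\kappa$. For subsets $Y_i\subseteq Y$, let $f_i=0$ on the convex set $P\setminus Y_i$, and $f_i=1$ elsewhere. The cuts can be chosen independently of the sets $Y_i$. Outside $P$ use a cut disjoint from $P$, at a vertex use a cut meeting $P$ only in that vertex, and elsewhere use any cut.

At each vertex, the adversary answers 0 for the first $n-1$ customers called there, and 1 for the last. After fewer than $(\kappa-1)n$ calls, at least two vertices still have an uncalled customer. Let $y$ be one of them that differs from the output. Set the unknown values at $y$ to 0, and the unknown values at the other vertices to 1. Then $y$ is the only optimal site. □

## 6 Applications

### 6.1 Convex Transportation Costs

For convex costs, a standard argument [24] turns the bound on the volume into a bound on the objective value.

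**Proposition 6.1** *Suppose that the costs in the continuous problem are bounded and convex, and let $0<\varepsilon<1$. With $O\bigl(d^{C+1}(n+\log(1/\varepsilon))\bigr)$ value and subgradient evaluations of individual costs, one can deterministically find $x^*\in X$ with*
$$F(x^*)-\inf_XF\le\varepsilon\,\bigl(\sup_XF-\inf_XF\bigr). \tag{9}$$

*Proof* Apply Theorem 3.1 with $\varepsilon^d/2$ in place of $\varepsilon$. The calls are made at centerpoints of absolutely continuous measures. These lie in the interior of $X$, where subgradients exist.

For every $y\in X$, the set $(1-\varepsilon)y+\varepsilon X$ has measure $\varepsilon^d$. It therefore contains a point $y'$ with $F(y')\ge F(x^*)$. By convexity, $F(x^*)\le(1-\varepsilon)F(y)+\varepsilon\sup_XF$. Taking the infimum over $y$ gives (9). □

For fixed $d$ and $\varepsilon<1/2$, this is optimal on a cube. The linear costs in the proof of Proposition 5.1 force $n$ calls, and a single convex cost requires $\Omega(\log(1/\varepsilon))$ calls [24].

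The proposition applies to the stochastic 1-center problem with arbitrary norms and demand distributions of finite mean. A call then evaluates one expected distance and its subgradient. It also applies to the round-trip problems of [26] with arbitrary norms.

### 6.2 Using Function Values Only

In fixed dimension, subgradients can be dispensed with. As in Protasov's method for a single function [25], we cut with cones.

**Proposition 6.2** *For fixed $d$ and bounded convex costs in the continuous problem, a point satisfying (9) can be found deterministically from $O(n+\log(1/\varepsilon))$ values of individual costs.*

*Proof* Section 3 uses a probe only through the properties $p\in X$ and (3), in which $H$ may be any Borel set. It also remains valid when $\kappa$ is replaced by a larger integer. So it suffices to implement a probe with $\kappa=2^{d+1}$ and $O(|B|)$ values.

Apply Theorem A.5 to $\nu$. Its center $x_0$ is interior to $X$, because every closed halfspace containing it has positive measure. Let $Z$ be the Minkowski sum of the segments $[-a,a]$, taken over the generators $a$ of all $2^d$ cones. Choose $\rho>0$ so small that $P=x_0+\rho Z$ lies in $X$, and that $\nu(p+\Gamma)\ge2^{-d-1}\nu(X)$ for every $p\in P$ and each of the cones $\Gamma$. This is possible since $\nu$ is absolutely continuous.

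Evaluate $f_B=\max_{i\in B}f_i$ at the $O(1)$ vertices of $P$. Let $p$ be a vertex with the largest value $z$, so that $f_B\le z$ on $P$. We can write
$$p=x_0+\rho\sum_a\operatorname{sign}(\theta\cdot a)\,a$$
for some $\theta$ that is orthogonal to no generator. One of the cones, say $\Gamma$, lies in $\{y:\theta\cdot y\ge0\}$. Each of its generators $a$ has $\theta\cdot a>0$, so $p-2\rho a\in P$.

Let $y\in(p+\Gamma)\cap X$. For small $s>0$, the point $p-s(y-p)$ lies in $P$ and so has value at most $z=f_B(p)$. Convexity along this line gives $f_B(y)\ge z$. Thus (3) holds with $H=p+\Gamma$. □

### 6.3 Covering Constraints Given by Separation Oracles

Suppose that customer $i$ accepts the locations in a closed convex region $K_i$. Given $x$, an oracle either confirms that $x\in K_i$ or returns a closed halfspace that has $x$ on its boundary and misses $K_i$. Let $f_i=0$ on $K_i$ and $f_i=1$ elsewhere. If $\bigcap_iK_i$ has measure greater than $\varepsilon$, then every $\varepsilon$-optimal point lies in it. Theorem 3.1 and Proposition 4.1 give the following result.

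**Proposition 6.3** *Let $n$ closed convex sets be given by separation oracles. If their intersection occupies more than an $\varepsilon$ fraction of a known convex body, a common point can be found deterministically with $O\bigl(d^C(n+\log(1/\varepsilon))\bigr)$ calls in total. For fixed $d$, $O(n+\log R)$ calls suffice to find a common point in $\{0,\dots,R\}^d$ or to decide that there is none.*

For the last statement, test the output against all $n$ sets.

## 7 Final Comments and Questions

We have determined, up to constant factors in each fixed dimension, the deterministic oracle complexity of the quasiconvex 1-center problem over a convex body and over its integer points. Three questions remain.

First, our exponent $C$ is large, and we have not tried to reduce it. What is the true dependence on $d$?

Second, we compute centerpoints of measures that are not log-concave. Can Theorem 3.1 be achieved with arithmetic work polynomial in $d$, $n$ and $\log(1/\varepsilon)$?

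Third, the $k$-centrum problem minimizes the sum of the $k$ largest costs. Our proof bounds each cost through its own convex combination of earlier points, and these bounds do not add up. Do $O(n+k\log(1/\varepsilon))$ calls suffice for convex costs in fixed dimension?

## Appendix

We state the results from the literature in the form in which they are used.

### A.1 Nets, Cuttings and Expanders

**Theorem A.1** ([4, 18]) *Let $v\ge1$ and $0<\gamma,\delta<1/2$. There is a positive integer $D=O\bigl(\frac v\gamma\log\frac1\gamma+\frac1\gamma\log\frac1\delta\bigr)$ with the following property. For every range space of VC-dimension at most $v$ on a finite set $I$, all but at most a $\delta$ fraction of the tuples in $I^D$ meet every range of size at least $\gamma|I|$.*

**Theorem A.2** ([7]) *For every finite set of hyperplanes and every $s\ge1$, $\mathbb{R}^d$ can be covered by $O_d(s^d)$ closed full-dimensional convex cells such that the interior of each cell meets at most a $1/s$ fraction of the hyperplanes.*

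**Theorem A.3** ([19, Sect. 8]) *For every $0<\lambda<1$ there is a $\Delta=(2/\lambda)^{O(1)}$ such that, for every square $N$, some $\Delta$-regular multigraph on $N$ vertices has the following property. Let $\phi$ map the vertices into a Euclidean space, let $\bar\phi$ be its mean, and let $\phi_u$ be its mean over the neighbors of $u$, counted with multiplicity. Then*
$$\sum_u\|\phi_u-\bar\phi\|^2\le\lambda^2\sum_v\|\phi(v)\|^2 .$$
*In particular, if no edge joins $U_1$ to $U_2$, then $|U_1||U_2|\le\lambda^2N^2$.*

One takes a power of the 8-regular Margulis–Gabber–Galil graph whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value. The last assertion follows by letting $\phi$ be the indicator function of $U_2$.

### A.2 Radial Isotropic Position

The next theorem is a standard form of the results of Barthe [2] and Forster [13]. We include the usual proof, since we need it without a general position assumption.

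**Theorem A.4** *Given $N\ge1$ nonzero vectors in $\mathbb{R}^{d+1}$, there is a subspace $V$ of some dimension $r\ge1$ that contains $N'\ge rN/(d+1)$ of them, and an invertible linear map $J$ of $V$, such that these $N'$ vectors $p$ satisfy*
$$\sum_p\frac{(Jp)(Jp)^T}{\|Jp\|^2}=\frac{N'}rI_V .$$

*Proof* Among the nonzero subspaces with the most vectors per dimension, let $V$ have the least dimension. Then $N'\ge rN/(d+1)$, and for $1\le j<r$ every $j$-dimensional subspace of $V$ contains fewer than $jN'/r$ vectors. By compactness there is a $\rho>0$, smaller than all the norms, such that every such subspace has at least $N'(1-j/r)+1/r$ of the $N'$ vectors at distance at least $\rho$ from it.

Let $J$ have singular values $\sigma_1\le\dots\le\sigma_r$ with product 1, and let $V_j$ be spanned by the first $j$ right singular vectors. Then $\|Jp\|\ge\sigma_{j+1}\operatorname{dist}(p,V_j)$ for $0\le j<r$. Hence
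$$\sum_p\ln\|Jp\|\ge N'\ln(\rho\sigma_1)+\sum_{j=1}^{r-1}\Bigl(N'\bigl(1-\tfrac jr\bigr)+\tfrac1r\Bigr)\ln\frac{\sigma_{j+1}}{\sigma_j}=N'\ln\rho+\frac1r\ln\frac{\sigma_r}{\sigma_1}.$$
The left side therefore attains its minimum over the maps with $|\det J|=1$. At a minimizer, differentiate along $e^{sS}J$ for symmetric $S$ of trace zero. This shows that the sum in the theorem is a multiple of $I_V$. Its trace is $N'$. □

### A.3 The Yao–Yao Partition

**Theorem A.5** ([28]; in this form, [30]) *Let $\nu$ be a nonzero finite Borel measure on $\mathbb{R}^d$ that vanishes on hyperplanes. There are a point $x_0$ and $2^d$ cones $\Gamma$, each generated by $d$ linearly independent vectors, such that $\nu(x_0+\Gamma)=2^{-d}\nu(\mathbb{R}^d)$ for each $\Gamma$, and every closed halfspace containing $x_0$ contains one of the sets $x_0+\Gamma$.*
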